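# PARALLEL TSP WITHOUT SPARE ARMS: A CONSTANT FACTOR ON GRAPH METRICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the price of collision avoidance in the Parallel Traveling Salesman Problem (PTSP), where $N$ players with different switching costs tour the same $K$ arms in lockstep and may never meet. In a saturated market, $N=K$, every arm is always occupied and the tours must form a Latin square. We show that the price is still an absolute constant when each player moves on its own unweighted graph. That is, any $K$ connected graphs on the same $K$ vertices admit a Latin square whose steps have bounded average length, row $i$ being measured in graph $i$. More generally, for arbitrary symmetric metrics and every $N\le K$, a randomized polynomial-time algorithm makes any given tours collision-free while multiplying their total cost by $O(\log 2\rho)$ in expectation. Here $\rho\le K$ is the ratio of the root mean square to the mean of the step costs in those tours. No similarity between the players' metrics is assumed.

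## 1 INTRODUCTION

Players in a matching market learn their preferences by sampling the arms, and they must stay out of each other's way while doing so. When changing arms is costly, each player also has an order in which it would like to sample. Anonymous (n.d.) formalized the resulting conflict as the PTSP.

That paper first tests whether individually computed tours can be run together. If they cannot, its Aggregated Cost Heuristic (ACH) sends everybody around one common tour. The approximation ratio is $\gamma\beta$, where $\beta$ is the ratio of the TSP solver and $\gamma$ bounds the disagreement between two players about the cost of a switch. For players with unrelated geometries, $\gamma$ can have order $K$.

We ask whether such players really obstruct one another, even when there is no spare arm. In that case nobody can wait or step aside, and a player can move only as part of a cycle of moving players. One might expect a loss that grows with the market. We prove the following for all $N\le K$.

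- If each player's cost is distance in its own connected unweighted graph, a solution of total cost $O(NK)$ can be found efficiently. This is a constant-factor approximation. On such instances every common tour can be worse by a factor $\Omega(K)$.
- If each player places the arms arbitrarily in the unit square, there is a solution with average tour length $O(\sqrt K)$. This is the worst-case order for a single player.
- Both statements follow from a ratio of $O(\log 2\rho)$ for all symmetric metrics. The parameter $\rho$ measures only how uneven the steps of the individual tours are.

Our algorithm halves the time axis recursively. At each split, players request the arms they want in the earlier part, and a flow computation grants the requests as far as possible. Paying for one extra tour per level would lose a factor $\log K$. We show that, on an interval of length $d$, it is enough for a random fraction of order $d^{-1/4}$ of the players to give up their requests. The losses then form a convergent series.

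**Table 1:** Total switching cost relative to the sum of the individual optima. The first two rows are from Anonymous (n.d.).

| Method | Costs | Players move in parallel | Ratio |
|---|---|---|---|
| Temporally Partitioned Exploration | any | no | $\beta$ |
| ACH | heterogeneity $\gamma$ | yes | $\gamma\beta$ |
| Ours | symmetric metrics | yes | $O(\beta\log 2\rho)$ |
| Ours | graph metrics | yes | $O(1)$ |

## 2 RELATED WORK

The closest work is Anonymous (n.d.). In the routing open shop (Averbakh et al., 2006; van Bevern & Pyatkin, 2016), machines also travel between jobs, but they share a network, may wait, and minimize the makespan. Alon (2006) avoids collisions by cyclic offsets at low load. Leighton et al. (1994) use random delays and recursive refinement of time to schedule packets within a constant factor of the optimal length. Our scheme has a similar outline, but it cannot lengthen the schedule by even one step. Frieze & Sorkin (2015) construct cheap Latin squares under independent random assignment costs. Our costs are adversarial and depend on consecutive entries.

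Several ingredients are borrowed. Recursive splitting of regular bipartite graphs is a classical edge-coloring method (Gabow, 1976). Lemma B.1 adapts the filtering step of Charikar et al. (2002) to clusters of prescribed minimum size, which were studied by Karger & Minkoff (2000). Lemma B.2 uses successive forests as in Nagamochi & Ibaraki (1992). Lemma B.3 controls cuts through a tree packing, as Karger (2000) does, using the convexity bound of Wainwright et al. (2005).

## 3 PRELIMINARIES

The players are $[N]$ and the arms are $[K]$, with $N\le K$. Player $i$ has a symmetric cost $c_i\ge0$ that vanishes on the diagonal and obeys the triangle inequality. A tour is a bijection $\tau$ from times $[K]$ to arms. Its cost is $C_i(\tau)=\sum_t c_i(\tau(t),\tau(t+1))$, with indices modulo $K$.

Tours $\tau_1,\dots,\tau_N$ are *collision-free* if $\tau_i(t)\ne\tau_{i'}(t)$ for all $t$ and all $i\neq i'$. Let $\mathrm{OPT}_{\rm par}$ be the least total cost of collision-free tours, and let $\mathrm{OPT}_i=\min_\tau C_i(\tau)$. Clearly $\sum_i\mathrm{OPT}_i\le \mathrm{OPT}_{\rm par}$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

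## 4 GENERAL METRIC SWITCHING COST

The algorithm receives a *reference tour* $\tau_i^0$ for each player and an integer $d_0\ge 4$. We describe it for $N=K$. Appendix A.1 reduces the general case to this one.

**The time tree.** The root is $[K]$. An interval $I$ of size $d\le d_0$ is a leaf. Otherwise it is *internal*, with an earlier child $I_0$ and a later child $I_1$, where $|I_0|$ is the unique power of two in $(d/3,2d/3]$. Both children have size at most $2d/3$. The intervals whose sizes are not powers of two lie on a single path. For internal $I$, set
$$\varepsilon_I=\tfrac1{50}\,(d_0/|I|)^{1/4}.$$
Along any downward path, $\sum 2\varepsilon_I\le 1/2$.

**Splitting.** Player $i$ holds a set $S_i(I)$ of $|I|$ arms to visit during $I$. Each arm lies in exactly $|I|$ of these sets. Some players *request* a subset $Y_i\subseteq S_i(I)$ of size $|I_0|$. We choose sets $S_i(I_0)\subseteq S_i(I)$ of size $|I_0|$, covering every arm exactly $|I_0|$ times, that attain
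$$V_I=\min\sum_{i\text{ requesting}}|S_i(I_0)\setminus Y_i|. \tag{1}$$
This is a capacitated transportation problem. The constant fraction $|I_0|/|I|$ is feasible, so an integral optimum exists.

A requesting player is *refused* at $I$ if $S_i(I_0)\ne Y_i$. At most $V_I$ players are refused there. A player is *active* at $I$ if it was refused at no proper ancestor of $I$. It is *fresh* at $I$ if it was exempt (line 4 below) at no proper ancestor.

**Algorithm 1** Request and Split

```
1: For each i, let σ_i be the reference tour with an independent,
   uniformly random starting point and direction.
2: S_i([K]) ← all arms.
3: for each internal interval I, parents first, do
4:    Make each player exempt at I independently with probability 2ε_I.
5:    for each active player i that is not exempt at I do
6:       if i is fresh, request Y_i = σ_i(I_0);
7:       else if |I| is a power of two, request the first or the last
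         half of S_i(I) in the order σ_i, using a new fair coin.
8:    Solve (1), and set S_i(I_1) ← S_i(I) \ S_i(I_0).
9: At each leaf I, decompose the |I|-regular player–arm graph into
   perfect matchings, one for each time in I.
```

By induction, a fresh active player has $S_i(I)=\sigma_i(I)$, so line 6 is well defined. Line 9 is possible by König's theorem. The output is always collision-free, and the running time is polynomial.

### 4.1 Theoretical Analysis

**Definition 1** (Dispersion)**.** Let $w_1,\dots,w_{NK}$ be the step costs of all the reference tours, and let $\mathrm{REF}=\sum_e w_e$. Their dispersion is
$$\rho=\frac{\big(NK\sum_e w_e^2\big)^{1/2}}{\mathrm{REF}}\in[1,\sqrt{NK}].$$
We assume $\mathrm{REF}>0$, since otherwise all costs vanish.

**Theorem 4.1.** *Let $N\le K$, and let the metrics and reference tours be arbitrary. With a suitable $d_0=\Theta(\log 2\rho)$, Algorithm 1 yields collision-free tours satisfying*
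$$\mathbb E\sum_i C_i(\tau_i)\le O(\log 2\rho)\cdot\mathrm{REF}.$$

**Remark 4.1.** With $\beta$-approximate reference tours, the bound is $O(\beta\log 2\rho)\sum_i\mathrm{OPT}_i$. One can take $\beta=3/2$ (Christofides, 1976). The ratio is then never worse than $O(\log 2K)$, and it is constant whenever the dispersion is bounded. Relabeling the arms separately for each player can make $\gamma$ very large, but it leaves $\rho$ unchanged.

## 5 GRAPH AND PLANAR SWITCHING COST

**Theorem 5.1.** *Let $N\le K$ and $K\ge3$.*

*(a) Suppose each $c_i$ is distance in a connected unweighted graph on the arms. A randomized polynomial-time algorithm finds collision-free tours of expected total cost $O(NK)=O(\sum_i\mathrm{OPT}_i)$.*

*(b) Suppose each $c_i$ is Euclidean distance under some placement of the arms in $[0,1]^2$. Then $\mathrm{OPT}_{\rm par}=O(N\sqrt K)$.*

*(c) For all large $N=K$, there are instances of type (a) on which every solution made of rotations of one common tour costs $\Omega(K)\cdot\mathrm{OPT}_{\rm par}$.*

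**Remark 5.1.** These tours can serve as the exploration orders in the learning algorithm of Anonymous (n.d.). Each player receives as many collision-free samples per phase as under round robin. On graph metrics, a phase costs $O(K)$ per player on average, which is the same order as with unit switching costs.

## 6 CONCLUSION

Players on unrelated graphs can share a saturated market at a constant factor above their total stand-alone cost. For general symmetric metrics, our only further loss comes from uneven step costs. We have not shown that this loss is necessary, and a constant ratio for all metrics remains open. Our guarantee concerns the total cost rather than each player's cost, and its constants are large and unoptimized.

## REFERENCES

N. Alon. Feasible schedules for rotating transmissions. *Combinatorics, Probability and Computing*, 15, 2006.

Anonymous. Bandit learning in matching markets with switching cost. Manuscript under double-blind review, n.d.

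I. Averbakh, O. Berman, and I. Chernykh. The routing open-shop problem on a network: Complexity and approximation. *European Journal of Operational Research*, 173, 2006.

R. van Bevern and A. Pyatkin. A fixed-parameter algorithm for a routing open shop problem: Unit processing times, few machines and locations. arXiv:1603.01191, 2016.

M. Charikar, S. Guha, É. Tardos, and D. Shmoys. A constant-factor approximation algorithm for the k-median problem. *Journal of Computer and System Sciences*, 65, 2002.

N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Technical report, Carnegie Mellon University, 1976.

A. Frieze and G. Sorkin. Efficient algorithms for three-dimensional axial and planar random assignment problems. *Random Structures & Algorithms*, 46, 2015.

H. Gabow. Using Euler partitions to edge color bipartite multigraphs. *International Journal of Computer and Information Sciences*, 5, 1976.

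D. Karger. Minimum cuts in near-linear time. *Journal of the ACM*, 47, 2000.

D. Karger and M. Minkoff. Building Steiner trees with incomplete global knowledge. In *FOCS*, 2000.

T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14, 1994.

H. Nagamochi and T. Ibaraki. A linear-time algorithm for finding a sparse k-connected spanning subgraph of a k-connected graph. *Algorithmica*, 7, 1992.

D. J. Newman. *A Problem Seminar*. Springer, 1982.

M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publ. Fac. Sci. Univ. Brno*, 412, 1960.

M. Wainwright, T. Jaakkola, and A. Willsky. A new class of upper bounds on the log partition function. *IEEE Transactions on Information Theory*, 51, 2005.

## A PROOF

### A.1 Proof of Theorem 4.1

If $N<K$, make $\lfloor K/N\rfloor$ copies of each player and add zero-cost players until there are $K$. This multiplies REF by $\lfloor K/N\rfloor$ and $\rho$ by at most $\sqrt2$. Afterwards, keep the cheapest copy of each player. We may therefore assume $N=K$. Scale the costs so that $\sum_e w_e=K^2$ and $\sum_e w_e^2=\rho^2K^2$.

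Fix a player $i$. Write $w_t=c_i(\sigma_i(t),\sigma_i(t+1))$ and $w(I)=\sum_{t\in I}w_t$. If a set of arms has first position $t_1$ and last position $t_2$ in $\sigma_i$, its *span* is $\sum_{t_1\le t<t_2}w_t$. The span bounds every distance within the set. Let $L(I)$ be the span of $S_i(I)$ if $i$ is active at $I$, and zero otherwise. We claim that
$$
\begin{aligned}
C_i(\tau_i)\le{}& 3w([K])+d_0\sum_{I\text{ leaf}}L(I)+\sum_{I\text{ internal}}L(I)\,\mathbb 1\{i\text{ exempt at or above }I\}\\
&+\sum_{I\text{ internal}}|I|\,L(I)\,\mathbb 1\{i\text{ refused at }I\}.
\end{aligned}\tag{2}
$$

The closing step costs at most $w([K])$. For any other step $t\to t+1$, let $I$ be the smallest tree interval containing both times. If $i$ was refused at or above $I$, the last sum pays for the step. Otherwise, the first sum pays if $I$ is a leaf, and the second pays if $I$ is internal and $i$ was exempt at or above it.

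For the remaining steps, consider the minimal intervals at which $i$ is fresh and active. They partition $[K]$. Each remaining step joins two consecutive such intervals $J,J'$ and costs at most $w(J)+w(J')$. These steps total at most $2w([K])$, which proves (2).

By Lemma A.1 below, the first line of (2), summed over players, has expectation $O(d_0K^2)$.

For the second line, put $d_k=(3/2)^kd_0$ and $D_k=\sqrt{d_0d_k}$. The intervals with sizes in $(d_k,d_{k+1}]$ are pairwise disjoint. Take $\alpha$ from Lemma A.2 and set $\theta=e^{\alpha D_k/2}$. Then
$$L(I)\,\mathbb 1\{\text{refused}\}\le\theta|I|\,\mathbb 1\{\text{refused}\}+\theta^{-1/8}L(I)\,(L(I)/|I|)^{1/8}.$$
Sum this over those intervals and over all players. By Lemmas A.1 and A.2, and since $\sum_e w_e^{9/8}\le2\rho^2K^2$, the expectation is at most
$$K^2e^{-\alpha D_k/2}+O(\rho^2K^2)\,e^{-\alpha D_k/16}.$$
When $\alpha d_0\ge16$, the second line of (2) therefore contributes at most
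$$O(\rho^2K^2)\sum_{k\ge0}d_{k+1}e^{-\alpha D_k/16}=O\big(\rho^2K^2d_0e^{-\alpha d_0/16}\big).$$
This is $O(d_0K^2)$ once $d_0$ is a sufficiently large multiple of $\log2\rho$. □

**Lemma A.1.** *For each player, the second sum in (2) has expectation $O(w([K]))$. Moreover, let $\mathcal A$ be a fixed family of disjoint tree intervals. Let $\eta=0$, or let $\eta=1/8$ with all members of $\mathcal A$ internal. Then*
$$\mathbb E\sum_{I\in\mathcal A}L(I)\,(L(I)/|I|)^\eta=O\Big(\sum_t w_t^{1+\eta}\Big).$$

*Proof.* Condition on $\sigma_i$. For internal $J$, let $T_J$ be the event that $i$ is fresh and exempt at $J$. It has probability at most $2\varepsilon_J$. On $T_J$ we have $L(I)\le w(J)$ for all $I\subseteq J$.

A downward path from $J$ has at most $h_J=1+\log_{3/2}(|J|/d_0)$ internal intervals. Sizes grow geometrically along a path, so for each $t$,
$$\sum_{J\ni t}\varepsilon_Jh_J^2\,(|J|/d_0)^{1/8}=O(1).\tag{3}$$

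Assume $T_J$, and let $I\subsetneq J$ be internal with size a power of two. If $i$ is active and not exempt at $I$, then it is either refused or receives two halves whose spans sum to at most $L(I)$. In every case each child has $L\le L(I)$. Given the history above $I$, it follows that
$$\mathbb E[L(I_0)+L(I_1)]\le(1+2\varepsilon_I)L(I).$$
By induction from the leaves, any fixed disjoint family within $I$ has expected total $L$ at most $e^{1/2}L(I)\le2w(J)$.

There are at most $h_J+1$ maximal intervals strictly inside $J$ whose sizes are powers of two. The tree intervals within $J$ that lie in none of them form a chain. Hence every fixed disjoint family $\mathcal B$ within $J$ satisfies
$$\mathbb E\Big[\sum_{I\in\mathcal B}L(I)\,\Big|\,T_J\Big]\le(2h_J+3)\,w(J)\le5h_Jw(J).\tag{4}$$

Applying (4) to each level bounds the expected second sum in (2) by $\sum_J10\varepsilon_Jh_J^2w(J)$. This is $O(w([K]))$ by (3).

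For the last claim, Jensen's inequality gives $w(J)^{1+\eta}\le|J|^\eta\sum_{t\in J}w_t^{1+\eta}$ for every interval $J$. This handles the members of $\mathcal A$ at which $i$ is fresh, since there $L(I)\le w(I)$. Every other member lies below some $J$ for which $T_J$ holds. By (4), these members contribute at most
$$\sum_J10\varepsilon_Jh_Jw(J)\Big(\frac{w(J)}{d_0}\Big)^\eta\le\sum_J10\varepsilon_Jh_J\Big(\frac{|J|}{d_0}\Big)^\eta\sum_{t\in J}w_t^{1+\eta}.$$
Now apply (3). □

**Lemma A.2.** *There is an absolute $\alpha>0$ such that, when $d_0$ exceeds an absolute constant, every internal interval satisfies $\mathbb EV_I\le K\exp(-\alpha\sqrt{d_0|I|})$.*

### A.2 Proof of Lemma A.2

Write $d=|I|$, $p=|I_0|/d\in[1/3,2/3]$ and $\varepsilon=\varepsilon_I$. Let $n_I$ be the number of inactive players at $I$. We will prove that, for an absolute $\alpha_0>0$,
$$\mathbb EV_I\le d\,2^{O(1/\varepsilon)}\big(\mathbb En_I+Ke^{-\alpha_0\varepsilon^2d}\big).\tag{5}$$

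To deduce the lemma, put $D=\sqrt{d_0d}$ and $\alpha_1=\alpha_0/2500$, so that $\alpha_0\varepsilon^2d=\alpha_1D$. We have $d\le D^2$, $1/\varepsilon\le50D/d_0$ and $D\ge d_0$. For large $d_0$, the prefactor in (5) is thus at most $\frac13e^{\alpha_1D/6}$. The hypothesis $\mathbb En_I\le Ke^{-\alpha_1D}$, which holds at the root, then gives
$$\mathbb E(n_I+V_I)\le Ke^{-5\alpha_1D/6}.$$
Each child has at most $n_I+V_I$ inactive players, and $\sqrt{2/3}<5/6$. The hypothesis therefore passes to the children, and the lemma holds with $\alpha=5\alpha_1/6$.

It remains to prove (5). Set
$$\kappa=10^{-3},\quad \nu=\kappa\varepsilon/4,\quad m=\lceil8/\nu\rceil,\quad B=2^{m+1},\quad |x|_B=\min(|x|,B).$$

**Step 1: Participants.** Whether a fresh player is active depends on its order $\sigma_i$. To retain independence, we analyze all fresh players as if they were active. There are two kinds of *participants*.

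- Every fresh player participates with $S_i=\sigma_i(I)$ and $Y_i=\sigma_i(I_0)$.
- If $d$ is a power of two, every active player that is not fresh participates with $S_i=S_i(I)$. Its set $Y_i$ is the random half from line 7, with the coin tossed even if the player is exempt. We call these participants *loose*.

Mark each exempt participant *hub* or *free* by another fair coin. Let $Q$ be the non-exempt participants, $F$ the free participants, and $H$ the fresh hubs. The requesting players are exactly the active members of $Q$.

For each participant, draw $a_i,b_i$ independently and uniformly from $S_i$. Let $y_i$ be the indicator of $Y_i$. For $\phi:[K]\to\mathbb Z$, put
$$s_i=y_i(a_i)-y_i(b_i),\qquad\nabla_i\phi=\phi(a_i)-\phi(b_i).$$
Brackets $\langle\cdot\rangle$ denote the average over these pairs and over the auxiliary random choices introduced below. The sets and marks are held fixed in this average.

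**Step 2: Duality.** Problem (1) has a totally unimodular matrix and integer costs. Dualizing its arm constraints gives $V_I=\max_{\phi\in\mathbb Z^K}\sum_if_i(\phi)$, where
$$f_i(\phi)=\min_z\Big[\mathrm{cost}_i(z)+\sum_{j\in S_i(I)}(z_j-p)\phi(j)\Big].$$
Here $z\in[0,1]^{S_i(I)}$ has sum $pd$. The cost is $\frac12\|z-y_i\|_1$ for a requesting player and zero for the others.

Given an antisymmetric function $\mu$ on pairs from $S_i(I)$, set $z_a=p+\frac1d\sum_b\mu(a,b)$. This vector has sum $pd$. Its linear term is $d/2$ times the average of $\mu(a,b)(\phi(a)-\phi(b))$.

A player without a request can use $\mu=0$, so $f_i\le0$. If it is an active participant, use $\mu=-\frac13\operatorname{sgn}(\nabla_i\phi)$ instead, which gives $f_i\le-\frac d6\langle|\nabla_i\phi|\rangle$.

For a requesting player, use $\mu=s_i\mathbb 1\{s_i\nabla_i\phi\le0\}$. Then $z_a$ lies between $p$ and $y_i(a)$, and the cost is $\frac d2\langle\mathbb 1\{s_i\nabla_i\phi>0\}\rangle$. Since $\phi$ is integral, $f_i\le\frac d2\langle\min(s_i\nabla_i\phi,1)\rangle$.

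Let $g(x)=\max(-B,\min(x,1))$, and define
$$\Psi(\phi)=\Big\langle\sum_{i\in Q}g(s_i\nabla_i\phi)-\frac13\sum_{i\in F\cup H}|\nabla_i\phi|_B\Big\rangle.$$
Truncating at $B$ only weakens the preceding upper bounds, and each inactive participant adds at least $-B$ to $\Psi$. Therefore
$$V_I\le\frac d2\Big(Bn_I+\sup_\phi\Psi(\phi)\Big).\tag{6}$$

**Step 3: Good arms and clusters.** Let $\deg(j)$ count the participants with $j\in S_i$. Let $\Delta_j=\sum_{i\in Q:\,j\in S_i}(y_i(j)-p)$. Call an arm $j$ *good* if

- $\deg(j)\le3d$ and $|\Delta_j|\le\nu d$;
- it lies in $S_i$ for at least $\varepsilon d/4$ members of $H$;
- it lies in $S_i$ for at most $3\varepsilon d$ members of $F$.

Split each of these quantities into its fresh and loose parts. The fresh part is a sum of $K$ independent bounded terms, each nonzero with probability at most $d/K$. Given the history above $I$, the loose part is a sum of at most $d$ independent bounded terms. Both parts have variance at most $d$.

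Each part of $\Delta_j$ has mean zero. Each part of $\deg(j)$ has mean at most $d$, and each part of the $F$-count has mean at most $\varepsilon d$. The $H$-count has mean at least $\varepsilon d/2$, since a player is fresh with probability at least $1/2$. By Bernstein's inequality, $j$ is bad with probability $O(e^{-\Omega(\varepsilon^2d)})$. Also $\mathbb E\deg(j)^2=O(d^2)$. By Cauchy–Schwarz,
$$W:=\frac{2B}d\sum_{j\text{ bad}}\deg(j)\quad\text{satisfies}\quad\mathbb EW=O(BK)\,e^{-\Omega(\varepsilon^2d)}.\tag{7}$$

Apply Lemma B.1 to the sets of $H$ with $\lambda=\varepsilon d/4$. It gives a random map $\pi:[K]\to[K]$ whose nonempty fibers have at least $d/2$ arms. Its law depends only on those sets, and we draw it with new randomness. Fix $\phi$, and write
$$e_j=\phi(j)-\phi(\pi j),\qquad u_i=\phi(\pi a_i)-\phi(\pi b_i),\qquad\mathcal E=\Big\langle\sum_{j\text{ good}}|e_j|_B\Big\rangle.$$
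Then $\nabla_i\phi=u_i+e_{a_i}-e_{b_i}$. The lemma, applied to the pseudometric $|\phi(a)-\phi(b)|_B$, gives
$$\Big\langle\sum_{i\in H}|\nabla_i\phi|_B\Big\rangle\ge\frac{\varepsilon}{16}\,\mathcal E.\tag{8}$$
Put $U_F=\langle\sum_{i\in F}|u_i|_B\rangle$, and define $U_Q$ likewise. The degree bounds for good arms give
$$\Big\langle\sum_{i\in Q}\big(|e_{a_i}|_B+|e_{b_i}|_B\big)\Big\rangle\le6\mathcal E+W,\qquad U_F\le\Big\langle\sum_{i\in F}|\nabla_i\phi|_B\Big\rangle+6\varepsilon\mathcal E+W.\tag{9}$$

**Step 4: From potentials to three colors.** For a coloring $\chi$ of the image of $\pi$ by $\mathbb Z_3$, let $x_i\in\{-1,0,1\}$ represent $\chi(\pi a_i)-\chi(\pi b_i)$. Define
$$Z=\max_\chi\Big[\sum_{i\in Q}(s_ix_i+\nu|x_i|)-\kappa\sum_{i\in F}|x_i|\Big]\ge0.$$
This quantity does not depend on $\phi$. We test it on two random colorings.

First, cut $\mathbb Z$ into blocks of length $B$ with a uniform shift, and color the blocks independently and uniformly. Give $v$ the color of $\phi(v)$. Then $x_i$ has mean zero and $|x_i|$ has mean $2|u_i|_B/(3B)$. Hence
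$$\nu U_Q\le\kappa U_F+2B\langle Z\rangle.\tag{10}$$

Second, draw $\Lambda$ uniformly from $\{1,2,4,\dots,2^{m-1}\}$, and then $\omega$ uniformly from $\{0,\dots,\Lambda-1\}$. Use $\chi(v)=\lfloor(\phi(v)+\omega)/\Lambda\rfloor\bmod3$. Let $\bar u_i$ be the average of $\Lambda x_i$ over $\omega$. Then $|\bar u_i|\le\Lambda$, and $\bar u_i=u_i$ whenever $|u_i|\le\Lambda$. The average of $\Lambda|x_i|$ is at most $|u_i|_B$. Hence
$$\Big\langle\sum_{i\in Q}s_i\bar u_i\Big\rangle\le\kappa U_F+B\langle Z\rangle.\tag{11}$$

Let $\bar e_j=e_j\mathbb 1\{|e_j|\le\Lambda\}$. For $i\in Q$ we have
$$g(s_i\nabla_i\phi)\le s_i\bar u_i+s_i(\bar e_{a_i}-\bar e_{b_i})+4\Lambda\big(\mathbb 1\{|u_i|>\Lambda\}+\mathbb 1\{|e_{a_i}|>\Lambda\}+\mathbb 1\{|e_{b_i}|>\Lambda\}\big).\tag{12}$$
Indeed, if all three indicators vanish, the right side equals $s_i\nabla_i\phi\ge-3\Lambda\ge-B$. Otherwise it is at least $\Lambda\ge1$.

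Sum (12) over $Q$ and average. The first term is bounded by (11). The second equals $\frac2d\langle\sum_j\Delta_j\bar e_j\rangle$, which is at most $2\nu\mathcal E+W$. For the third, summing a geometric series shows that the average of $4\Lambda\mathbb 1\{|x|>\Lambda\}$ over $\Lambda$ is at most $\frac8m|x|_B\le\nu|x|_B$. By (9), the third term is at most $\nu(U_Q+6\mathcal E+W)$. Using (10) and then (9), we obtain
$$\Big\langle\sum_{i\in Q}g(s_i\nabla_i\phi)\Big\rangle\le3B\langle Z\rangle+2W+2\kappa\Big\langle\sum_{i\in F}|\nabla_i\phi|_B\Big\rangle+(8\nu+12\kappa\varepsilon)\,\mathcal E.$$
Here $2\kappa<1/3$ and $8\nu+12\kappa\varepsilon=0.014\,\varepsilon<\varepsilon/48$. By (8), the negative terms of $\Psi$ absorb the last two terms. Thus
$$\sup_\phi\Psi(\phi)\le3B\langle Z\rangle+2W.\tag{13}$$

**Step 5: Disjoint forests.** Let $\mathcal C$ be the set of fresh players that are not hubs. Condition on the sets $\mathcal C$ and $H$, on the orders of the players in $H$, and on $\pi$. The orders of the players in $\mathcal C$ remain independent with their original laws. Each such player supplies an edge $(\pi a_i,\pi b_i)$ on the image of $\pi$.

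We claim that each edge crosses any given nontrivial cut with probability at least $q=d/(32K)$. The cut corresponds to a set $X$ of arms with $|X|\ge d/2$ and $K-|X|\ge d/2$. The set $S_i$ is uniform among the $K$ cyclic windows of length $d$ in $\tau_i^0$. Let window $v$ contain $k_v$ arms of $X$. The crossing probability is
$$\frac1K\sum_v\frac{2k_v(d-k_v)}{d^2}\ge\frac1{Kd}\sum_v\min(k_v,d-k_v).$$
If all $k_v\le d/2$, the last sum is $d|X|\ge d^2/2$. The case where all $k_v\ge d/2$ is symmetric. Otherwise, since consecutive values differ by at most one, some $k_v$ is within $1/2$ of $d/2$. At least $d/8$ windows around it then have $\min(k_v,d-k_v)\ge d/4$. This proves the claim.

Apply Lemma B.2 with $M=\lceil d/1000\rceil$. Each player belongs to $\mathcal C$ independently with probability at least $1/3$. The deficiency $\delta$ of the resulting forests therefore satisfies
$$\mathbb E\delta\le2^MK(1-q/12)^K\le2Ke^{-d/600}.\tag{14}$$

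**Step 6: The expectation of $Z$.** Let $\xi_i(x)=s_ix+\nu|x|$ for $i\in Q$, let $\xi_i(x)=-\kappa|x|$ for $i\in F$, and let $\xi_i=0$ for hubs. Then $Z\le Z_1+Z_2$, where
$$Z_1=\max_\chi\sum_{i\in\mathcal C}\big(\xi_i(x_i)+\nu|x_i|\big),\qquad Z_2=\max_\chi\Big[\sum_{i\text{ loose}}\xi_i(x_i)-\nu\sum_{i\in\mathcal C}|x_i|\Big].$$

For $Z_1$, condition as in Step 5 and also on the pairs $(a_i,b_i)$ for $i\in\mathcal C$. Write $(a_i,b_i)=(\sigma_i(t),\sigma_i(t'))$, with $t,t'$ independent and uniform in $I$. Because the starting point and direction are random, the law of this pair given $(t,t')$ depends only on $|t-t'|$. Exchanging $t$ and $t'$ negates $s_i$. So $s_i$ has conditional mean zero.

Independently of $s_i$, the player is free with probability at least $\varepsilon$. The scores in $Z_1$ are thus independent, with mean at most $2\nu-\kappa\varepsilon\le-\nu$ at $x=\pm1$.

For $Z_2$, condition on all orders, the history above $I$, the marks of the fresh players, $\pi$, and all pairs. The exemptions, marks and coins of the loose players at $I$ remain independent. Their scores have mean at most $\nu-\kappa\varepsilon\le-\nu$ at $x=\pm1$. The edges from $\mathcal C$ have the deterministic score $-\nu|x|$.

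Both graphs contain the forests of Step 5. Lemma B.3 and (14) give
$$\mathbb EZ=O(K/\varepsilon)\,e^{-\Omega(\varepsilon^2d)}.$$
Together with (6), (7), (13) and $B=2^{O(1/\varepsilon)}$, this proves (5). □

### A.3 Proof of Theorem 5.1

(a) Every connected graph on at least three vertices has a cyclic vertex order with consecutive distances at most 3 (Sekanina, 1960). To compute one, traverse a spanning tree depth first, listing even-depth vertices on entry and odd-depth vertices on exit. These reference tours have $\rho\le3$ and $\mathrm{REF}\le3NK$. Apply Theorem 4.1, and note that $\mathrm{OPT}_i\ge K$.

(b) Every finite point set in the unit square has a tour whose squared step lengths sum to at most 4 (Newman, 1982). For these reference tours, $\log(2\rho)\,\mathrm{REF}\le\rho\,\mathrm{REF}\le2N\sqrt K$. Apply Theorem 4.1.

(c) Let the graphs be independent uniformly random Hamiltonian cycles. For $j\ne j'$, the distance $c_i(j,j')$ lies in $[0,K/2]$ and has mean at least $K/4$. By Hoeffding's inequality, $\sum_ic_i(j,j')<K^2/8$ has probability at most $e^{-K/8}$. For large $K$, some instance avoids this event for all pairs. Every common tour then has total cost at least $K^3/8$, whereas $\mathrm{OPT}_{\rm par}=O(K^2)$ by (a). □

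## B TECHNICAL LEMMAS

**Lemma B.1.** *Let $(S_i)_{i\in H}$ be subsets of $[K]$ of size $d\le K$. Let $X$ be the set of arms lying in at least $\lambda>0$ of them. There is a random map $\pi:[K]\to[K]$, all of whose nonempty fibers have size at least $d/2$, such that for every pseudometric $\ell$,*
$$\mathbb E\sum_{j\in X}\ell(j,\pi j)\le\frac{4d}\lambda\sum_{i\in H}\frac1{d^2}\sum_{a,b\in S_i}\ell(a,b).$$

*Proof.* Both sides are linear in $\ell$, and the pseudometrics bounded by 1 form a compact convex set. By the minimax theorem, it suffices to find one admissible map for each fixed $\ell$.

Let $r_j$ be the least radius of a closed ball around $j$ that contains at least $d/2$ arms. Scan the arms by nondecreasing $r_j$, and make $j$ a center unless an earlier center lies within $2r_j$. Map every arm to a nearest center, so that $\ell(j,\pi j)\le2r_j$.

Two centers $v,v'$ are more than $2\max(r_v,r_{v'})$ apart. The whole ball of radius $r_v$ around $v$ therefore maps to $v$, which gives the fiber size.

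By Markov's inequality, $r_j\le\frac2d\sum_{b\in S_i}\ell(j,b)$ for every $i\in H$. Sum this over $i\in H$ and $j\in S_i$. Each $j\in X$ is counted at least $\lambda$ times, and the bound follows. □

The *deficiency* of $M$ edge-disjoint forests on $n$ vertices is $M(n-1)$ minus their total number of edges.

**Lemma B.2.** *Draw $r$ independent random edges on $n$ vertices, with loops allowed. Suppose each crosses every nontrivial cut with probability at least $q\in[0,1]$. Then they contain $M$ edge-disjoint forests of expected deficiency at most $2^Mn(1-q/4)^r$.*

*Proof.* Insert each edge into the first forest in which it closes no cycle, and discard it if there is none. Let forest $l$ have $k_l$ components. The potential $\Phi=\sum_{l=1}^M2^{M-l}(k_l-1)$ bounds the deficiency and starts below $2^Mn$.

An insertion into forest $l$ lowers $\Phi$ by $2^{M-l}\ge\frac12\sum_{l'\ge l}2^{M-l'}$. Each edge therefore lowers $\Phi$ by at least
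$$\tfrac12\sum_l2^{M-l}\,\mathbb 1\{\text{it joins two components of forest }l\}.$$
If $k_l\ge2$, this event has probability at least $k_lq/2$. The conditional expected decrease is thus at least $q\Phi/4$ per edge. □

**Lemma B.3.** *Let a multigraph on $n$ vertices contain $M$ edge-disjoint forests of deficiency $\delta$, and orient its edges arbitrarily. Give the edges independent random functions $\xi_e:\mathbb Z_3\to[-2,2]$ with $\xi_e(0)=0$ and $\mathbb E\xi_e(\pm1)\le-\nu$, where $0<\nu\le1$. Then, over vertex colorings $\chi$ by $\mathbb Z_3$,*
$$\mathbb E\max_\chi\sum_{e=(a,b)}\xi_e\big(\chi(a)-\chi(b)\big)\le\nu\delta+\frac{8n}\nu\,e^{-\nu^2M/8}.$$

*Proof.* Complete the forests to spanning trees by adding $\delta$ new edges with $\xi_e(0)=0$ and $\xi_e(\pm1)=-\nu$. This lowers the maximum by at most $\nu\delta$. Scores are invariant under a global color shift, so fix the color of one vertex.

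Let $G(\chi)$ be the total score, and let $k_l(\chi)$ count the bichromatic edges of tree $l$. Hoeffding's lemma gives $\mathbb Ee^{\nu\xi_e(\pm1)/4}\le e^{-\nu^2/8}$. By independence and convexity,
$$\mathbb Ee^{\nu G(\chi)/4}\le e^{-\nu^2\sum_lk_l(\chi)/8}\le\frac1M\sum_{l=1}^Me^{-\nu^2Mk_l(\chi)/8}.$$
Colorings correspond bijectively to their differences along any one spanning tree. Summing the right side over $\chi$ thus gives $(1+2e^{-\nu^2M/8})^{n-1}$. Jensen's inequality now yields
$$\frac\nu4\,\mathbb E\max_\chi G(\chi)\le\log\sum_\chi\mathbb Ee^{\nu G(\chi)/4}\le2ne^{-\nu^2M/8}.\qquad\square$$
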